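# A Short Proof of Short Range Dependence in Gated Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Belletti, Beutel, Jain and Chi state that the context of a GRU or an LSTM is Short Range Dependent (SRD) when its gradients vanish and its variance is constant. We give a proof that consists of one covariance identity and the mean value inequality. The statement needs a correction, because it is false as printed. Gradients must vanish for the whole cell, gates included, and later inputs must not keep revealing the present context. The original argument tacitly relies on both facts. We prove the theorem under weak forms of these two conditions, without the original rank and noise assumptions. Scalar counterexamples show that neither condition can be removed.

## Introduction

A recurrent network such as an LSTM [2] or a GRU [3] reads inputs $x_1,x_2,\dots$ and updates a state by

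$$s_t=\Phi(s_{t-1},x_t).$$

Its memory can be measured by the gradient of a late state with respect to an early one [4], or by the correlation between the two. The main theorem of [1], Theorem 1.1 there, asserts that vanishing gradients force summable correlations.

The argument in [1] takes the cell apart. It treats linear recursions, sigmoid gates and the candidate separately, and decomposes the candidate into signal and noise. We keep the cell whole and compare the network with a copy restarted halfway between the two times of interest. The copy ends close to the true state, and it has seen only late inputs.

**We do not prove the printed statement word for word, because it is false.** It offers $\rho(W_h)<1$ as the condition for vanishing gradients, where $W_h$ is the recurrent matrix of the candidate and $\rho$ is the spectral radius. That condition does not suffice in a gated cell. The statement also allows the input to supply long memory to the context. We therefore take its phrase "conditions that guarantee vanishing gradients" at face value, and we add one assumption on the input. The added assumption holds for every input law if the initial state is drawn independently of the input sequence.

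### Contributions and organization of the paper

1. **A short proof:** Section 1 proves the corrected theorem for both cells at once. The proof uses no lemma and nothing from later sections.
2. **Verifiable conditions:** Section 2 shows that no rate of vanishing has to be assumed, and gives a valid spectral radius test on the weights.
3. **Need for the corrections:** Section 3 refutes the printed statement in two ways, one for each condition.

### Related work

Approximating a variable by a function of nearby inputs is a classical way to bound covariances [5, 6]. Coupling two runs is equally standard for iterated random functions [7, 8], including those with dependent inputs [9]. We claim neither idea. Our restarted copy is the truncated model of Miller and Hardt [10], and our input coefficient is a time-reversed version of a mixingale coefficient [6]. The mean value step appears in [1, Proof 1.3], in the analysis of the candidate.

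The closest estimate we know for recurrent networks is due to Chang [11, Proposition 3.12]. It bounds a conditional mean dependence of the states by a contraction term plus an input term, using stationary $\phi$-mixing inputs and the $\phi$-mixing covariance inequality. Song [12] studies uniformly contracting recurrences driven by white noise, and notes that correlated inputs can pass on long memory. Zhao et al. [13] prove short memory through geometric ergodicity for a different model, in which the network is fed its own output plus noise with a positive density. Greaves-Tunnell and Harchaoui [14] treat a class of nonlinear autoregressions and test trained networks. The proof below needs no stationary solution, Markov property, density or mixing inequality.

Yildiz, Jaeger and Kiebel [15] showed that a spectral radius below one does not make an ungated network forget its initial state. Stability conditions of the same kind as our Proposition 2.2 appear in [10, 15, 16]. We know of no earlier counterexample to [1, Theorem 1.1] itself.

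## 1 SHORT RANGE DEPENDENCE OF THE CONTEXT

We first recall the definition and the two cells, then state the hypotheses and prove the theorem. Vectors carry the Euclidean norm and matrices the operator norm. The choice of norm does not affect summability.

### 1.1 Correlations

**Definition 1.1** *SRD process [1]: A process $(z_t)$ is SRD if, for some $t$,*

$$\sum_{k\ge0}\|\mathrm{Cor}(z_t,z_{t+k})\|<\infty.$$

Suppose the variance is constant, and nondegenerate so that correlations are defined. Then $\mathrm{Cor}(z_t,z_{t+k})=Q\,\mathrm{Cov}(z_t,z_{t+k})\,Q$ for a fixed matrix $Q$, so it is enough to sum covariances.

### 1.2 LSTM and GRU as dynamical systems

We use the conventions of [1]. Each gate $g\in\{f,i,o,r,u\}$ has the form $g_t=\sigma(W_x^gx_t+W_h^gh_{t-1}+b^g)$, where $\sigma$ is the logistic function.

The LSTM has state $s_t=(c_t,h_t)$ and context $z_t=c_t$, with

$$c_t=i_t\odot c_{t-1}+f_t\odot\tanh(W_xx_t+W_hh_{t-1}+b),\qquad h_t=o_t\odot\tanh c_t .$$

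The GRU has state and context $s_t=z_t=h_t$, with

$$h_t=(1-u_t)\odot h_{t-1}+u_t\odot\tanh\big(W_x(r_t\odot x_t)+W_hh_{t-1}+b\big).$$

Inputs lie in a compact set $X$. The initial state is bounded, with $h_0\in[-1,1]^n$. We fix a compact convex set $K$ that contains the initial state and satisfies $\Phi(K\times X)\subset K$. Its diameter is denoted by $\Delta$.

Such a set always exists. For the GRU, take $[-1,1]^n$. For the LSTM, let $\kappa<1$ be the largest value of any coordinate of the gate $i$ over $X\times[-1,1]^n$. Take $[-R,R]^n\times[-1,1]^n$, where $R$ bounds $c_0$ and $\kappa R+1\le R$.

### 1.3 Gradients and inputs

Let $F_k(s;x_1,\dots,x_k)$ be the state reached from $s$ after reading $k$ inputs, and put

$$L_k=\sup_{s\in K,\ x_1,\dots,x_k\in X}\|D_sF_k(s;x_1,\dots,x_k)\|,\qquad L_0=1.$$

**Definition 1.2** *Vanishing gradients: Condition (V) holds if $\sum_kL_k<\infty$.*

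This covers the exponential decay meant in [1, 4]. Proposition 2.1 shows that (V) holds as soon as every gradient tends to zero.

Next, let $\mathcal G_m$ be the $\sigma$-field generated by $x_{m+1},x_{m+2},\dots$, and put

$$\delta_j(t)=E\,\big\|E[z_t\mid\mathcal G_{t+j}]-Ez_t\big\|.$$

**Definition 1.3** *Exogenous input: Condition (E) holds if $\sum_j\delta_j(t)<\infty$ for some $t$.*

If $s_0$ is independent of the input sequence, then $\delta_j(0)=0$ for all $j$. In that case (E) holds however the inputs depend on each other.

### 1.4 The theorem

**Theorem 1.1** *Vanishing gradients give an SRD context: For a GRU or an LSTM, all $t$ and all $0\le j\le k$,*

$$\|\mathrm{Cov}(z_t,z_{t+k})\|\le\Delta^2L_{k-j}+\Delta\,\delta_j(t).\tag{1}$$

*Hence, under (V) and (E), a context of constant variance is SRD.*

**Proof 1.1** Reset the state at time $t+j$ to a deterministic point of $K$, keep the same inputs, and let $z'$ be the resulting context at time $t+k$. Then $z'$ is $\mathcal G_{t+j}$-measurable. The mean value inequality on the convex set $K$ gives $\|z_{t+k}-z'\|\le\Delta L_{k-j}$. With $y=z_t-Ez_t$,

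$$\mathrm{Cov}(z_t,z_{t+k})=E\big[y\,(z_{t+k}-z')^T\big]+E\big[E[y\mid\mathcal G_{t+j}]\,(z'-Ez')^T\big].\tag{2}$$

Both $y$ and $z'-Ez'$ have norm at most $\Delta$, so (1) follows.

Take $j=\lfloor k/2\rfloor$ and sum over $k$. Each value of $j$ and of $k-j$ occurs at most twice, so the sum is at most $2\Delta^2\sum_mL_m+2\Delta\sum_j\delta_j(t)$. This is finite for the $t$ given by (E). ■

### 1.5 Scope of the theorem

The proof does not use the assumptions in [1] of full rank, of inputs bounded away from zero, or of positive conditional variance. It applies unchanged to the LSTM output $h_t$, and to the usual GRU in which $r_t$ multiplies the state. The second term of (2) is the one missing from [1, Proof 1.3], which retains only a Jacobian term.

Two common settings give summability at every $t$.

- **Independent inputs.** If $s_0,x_1,x_2,\dots$ are independent, then $\delta_0(t)=0$. Taking $j=0$ gives $\|\mathrm{Cov}(z_t,z_{t+k})\|\le\Delta^2L_k$, so covariances decay at least as fast as gradients.
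- **Mixing inputs.** Let $z_t$ be a function of the inputs up to time $t$ of a two-sided sequence with summable strong mixing coefficients $\alpha(j)$. Ibragimov's inequality [5] states that $|\mathrm{Cov}(U,U')|\le4\alpha(j)\|U\|_\infty\|U'\|_\infty$ when $U$ depends on inputs up to time $t$ and $U'$ on inputs from time $t+j$ on. Apply it to each coordinate of $y$ and the sign of that coordinate's conditional mean. This gives $\delta_j(t)\le4n\Delta\,\alpha(j+1)$.

## 2 CONDITIONS FOR GRADIENTS TO VANISH

The previous section took (V) as the meaning of vanishing gradients. We now show that it asks for no more than convergence to zero, and explain how to check it from the weights.

### 2.1 No rate is needed

The next argument is a standard use of compactness, as in Fenichel's uniformity lemma [17].

**Proposition 2.1** *Pointwise vanishing is enough: Condition (V) holds if and only if $D_sF_k(s;x_1,\dots,x_k)\to0$ for every $s\in K$ and every input sequence in $X$. In that case $L_k$ decays exponentially.*

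**Proof 2.1** Clearly (V) implies pointwise convergence. Conversely, the open sets $\{\|D_sF_k\|<1/2\}$, $k\ge1$, cover the compact space $K\times X^{\mathbb N}$. So those with $k\le N$ cover it, for some $N$.

Any run of length $k$ can therefore be cut into stretches of length at most $N$, each with Jacobian norm below $1/2$, followed by a remainder shorter than $N$. The chain rule gives $L_k\le2^{1-k/N}\max_{m<N}L_m$. ■

### 2.2 A spectral radius test that accounts for the gates

In this subsection absolute values and inequalities are entrywise. The set $K$ is the box given in Section 1.2, and $\xi=\max_{x\in X}\|x\|_\infty$.

**Proposition 2.2** *Sufficient condition on the weights: Condition (V) holds if $\rho(M)<1$, where for the GRU*

$$M=|W_h|+2|W_h^u|+\tfrac{\xi}{4}|W_x||W_h^r|,$$

*and for the LSTM*

$$M=\frac{A}{1-\kappa}+\tfrac14|W_h^o|,\qquad A=|W_h|+\tfrac14|W_h^f|+\tfrac R4|W_h^i|.$$

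**Proof 2.2** Put $v=\sum_{m\ge0}M^m\mathbf 1$, so that $v\ge\mathbf 1$ and $Mv=v-\mathbf 1$. We differentiate one step with respect to the state, using $\sigma'=\sigma(1-\sigma)\le\min(\sigma,1/4)$ and $0<\tanh'\le1$.

In the GRU, the candidate and the old state differ by at most $2$ in each coordinate. So $|dh_{t-1}|\le v$ implies

$$|dh_t|\le(1-u_t)\odot v+u_t\odot Mv=v-u_t,$$

and $u_t$ is bounded away from zero by compactness.

In the LSTM, put $w=\mathbf 1+Av/(1-\kappa)$. If $|dc_{t-1}|\le w$ and $|dh_{t-1}|\le v$, then

$$|dc_t|\le\kappa w+Av=w-(1-\kappa)\mathbf 1,$$

$$|dh_t|\le|dc_t|+\tfrac14|W_h^o|v\le v-(1-\kappa)\mathbf 1.$$

In both cases the one-step Jacobians contract a fixed weighted maximum norm by a common factor below one. Hence $L_k$ decays exponentially. ■

For a GRU whose gates read only the input, the test reduces to $\rho(|W_h|)<1$.

## 3 COUNTEREXAMPLES TO THE PRINTED STATEMENT

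We now show that neither (V) nor (E) can be dropped, even if all the explicit assumptions of [1, Theorem 1.1] are kept. We call those assumptions (P):

- $\rho(W_h)<1$, and $W_x$ and $W_h$ have full rank.
- The input is bounded, and bounded away from zero.
- The conditional variance of an input, given the states computed before it is read, is bounded away from zero.
- The context and $h_t$ have constant variance.

All our examples are scalar, with $W_x=1$ and $b=0$. Replacing the spectral radius of $W_h$ by its norm therefore does not repair the statement. In each example the context obeys a recursion $z_t=\psi(z_{t-1},x_t)$.

We use two elementary facts. First, suppose that the maps $\psi(\cdot,x)$ send a compact interval into itself and contract it uniformly, and that $(x_t)_{t\in\mathbb Z}$ is stationary. Runs started from a given point of the interval at time $-m$ then form a Cauchy sequence as $m\to\infty$. Their limit is a stationary solution, in which $z_t$ depends only on inputs up to time $t$.

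Second, a stationary SRD scalar process satisfies

$$\mathrm{Var}(z_1+\dots+z_T)\le2T\sum_{k\ge0}|\mathrm{Cov}(z_0,z_k)|=O(T).\tag{3}$$

### 3.1 Memory held by the gates

**Proposition 3.1** *Condition (V) cannot be dropped: There are a GRU and an LSTM with i.i.d. inputs that satisfy (P) and (E), and whose contexts are stationary but not SRD.*

**Proof 3.1** Let the inputs be i.i.d. and uniform on $\{0.2,0.25\}$, and let $W_h=0.9$. For each cell we find two disjoint invariant intervals on which $\psi$ contracts.

For the LSTM, set every gate to the constant $0.9$. Then

$$\psi(z,x)=0.9z+0.9\tanh(x+0.81\tanh z).$$

If $4\le|z|\le9$, the argument of the outer $\tanh$ has the sign of $z$ and modulus above $0.55$. Since $\tanh0.55>1/2$, both $[-9,-4]$ and $[4,9]$ are invariant. On them, $0<\partial_z\psi\le0.9+\tanh'(4)<0.91$.

For the GRU, set $u=1/2$ and $r(z)=\sigma(100z-40)$. Then

$$\psi(z,x)=\tfrac12z+\tfrac12\tanh\big(r(z)x+0.9z\big).$$

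On $[0,0.3]$ we have $r<e^{-10}$, so the argument of $\tanh$ lies in $[0,0.28]$. On $[0.5,1]$ we have $r>1-e^{-10}$, so the argument exceeds $0.55$. Both intervals are therefore invariant. On them $0<r'<100e^{-10}<0.005$, which gives $0<\partial_z\psi<0.96$.

For either cell, each interval carries a stationary solution. Choose between the two solutions with a fair coin independent of the inputs. The resulting state is stationary, and the inputs after time $t$ are independent of the states up to time $t$. Thus (P) holds, and (E) holds with $\delta_j(t)=0$.

The average $(z_1+\dots+z_T)/T$ lies in each interval with probability $1/2$. Its variance does not tend to zero, so (3) fails. ■

Gradients decay exponentially along every realized trajectory in these examples. It is therefore not enough to require vanishing only on the states that the process visits.

### 3.2 Memory supplied by the input

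The next input uses the classical renewal construction of long memory [18].

**Proposition 3.2** *Condition (E) cannot be dropped: There are a GRU and an LSTM that satisfy (P), (V) and $\delta_j(t)\le1/(j+2)$, and whose contexts are stationary but not SRD.*

**Proof 3.2** Set every gate to $1/2$ and let $W_h=1/4$. Proposition 2.2 gives (V), with $M=1/4$ for the GRU and $M=1/2$ for the LSTM. The recursions are, respectively,

$$\psi(z,x)=\tfrac12z+\tfrac12\tanh\big(\tfrac12x+\tfrac14z\big),\qquad\psi(z,x)=\tfrac12z+\tfrac12\tanh\big(x+\tfrac18\tanh z\big).$$

Each is an increasing contraction of $[-1,1]$ in $z$ and is odd in $(z,x)$. Each satisfies $\partial_x\psi\ge\eta$ on $[-1,1]\times[-3,3]$, for some $\eta>0$. Starting the runs at $0$ shows that the stationary solution $z_t$ is an odd, nondecreasing function of the inputs up to time $t$.

*The input.* Let $\Pi$ be the partition of $\mathbb Z$ into blocks given by a stationary renewal process whose block length $\tau$ satisfies

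$$P(\tau>m)=\frac{2}{(m+1)(m+2)},\qquad m\ge0.$$

Then $E\tau=2$, and two times at distance $k$ share a block with probability

$$\frac1{E\tau}\sum_{m\ge k}P(\tau>m)=\frac1{k+1}.$$

Give each block $B$ a sign $S_B$ and each time $t$ a sign $\varepsilon_t$, all fair and independent given $\Pi$. Put $x_t=S_B+2\varepsilon_t$ for $t\in B$. This input is stationary and $1\le|x_t|\le3$. Its conditional variance given earlier states is at least $4$, because $\varepsilon_t$ is independent of those states and of $S_B$ jointly. So (P) holds.

*The coefficients.* Oddness gives $E[z_t\mid\Pi]=0$. If $t$ and $t+j+1$ lie in different blocks, then $z_t$ is independent of $\mathcal G_{t+j}$ given $\Pi$. Since $|z_t|\le1$,

$$\delta_j(t)\le E\big|E[z_t\mid\Pi,\mathcal G_{t+j}]\big|\le\frac1{j+2}.$$

*The variance.* Let $Z=z_1+\dots+z_T$. Changing $S_B$ from $-1$ to $1$ lowers no $z_t$, and raises $z_t$ by at least $2\eta$ when $t\in B$. Hence $E[S_BZ\mid\Pi]\ge\eta\,|B\cap[1,T]|$. The signs $S_B$ are orthonormal given $\Pi$, so Bessel's inequality yields

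$$\mathrm{Var}\,Z=EZ^2\ge\eta^2\,E\sum_B|B\cap[1,T]|^2=\eta^2\sum_{t,t'=1}^T\frac1{|t-t'|+1}.$$

The case $T=1$ shows that the context has positive variance. The right side grows like $T\log T$, so (3) fails. ■

Summability in (E) therefore cannot be relaxed even to $\delta_j(t)=O(1/j)$.

## Conclusion

Restarting the network once splits the covariance of its context into a term controlled by gradients and a term controlled by the input. This proves the theorem of [1] in corrected form, for both cells and without any analysis of gates or candidates. Either term can fail to be summable under the printed assumptions, which is why both conditions are needed.
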